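\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\DEO}{\mathrm{DEO}}
\newcommand{\DGF}{\mathrm{DGF}}

\begin{document}

\title{\sffamily\LARGE The Price of Convexity in Fair Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fair regression is commonly made tractable by replacing the fairness constraint with a convex one. We determine how much this can cost. Our results cover every convex objective that depends on the joint law of the model's outputs, the label and the sensitive attribute. The objective is minimized over all models with $d$ real outputs and is followed by an arbitrary randomized post-processing, and both steps may be tuned to the true distribution. The label is cut into $K$ bins and the sensitive attribute into $Q$ groups. For the general fairness constraint of Oneto, Donini and Pontil, the loss can be total unless $d$ is of order $K$: an exactly fair predictor has risk close to zero, while every fair convex method is essentially no better than a constant. For equalized odds on the bins, convex methods can always reach the fair optimum if and only if $d\ge K$ when the sensitive attribute is available at test time, and $d\ge K(Q-1)+1$ when it is not. Up to a constant fraction of this threshold, the worst-case price of convexity is $\Theta(1/d^2)$. Without discretization this rate holds for every $d$, so no finite number of outputs is enough. The proofs rest on a volume inequality along the level sets of convex minimizers.
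\end{abstract}

\section{Introduction}
A standard way to keep a learned model from discriminating is to add a fairness constraint to empirical risk minimization. The constraints of interest are not convex in the model, so many methods replace them with convex ones~\cite{zafar,donini,berk,perez,williamson}. Oneto, Donini and Pontil~\cite{gferm} carried this approach over to real-valued labels and sensitive attributes. Their General Fair Empirical Risk Minimization (G-FERM) cuts the label into $K$ bins and the attribute into $Q$ groups, asks that the groups be treated alike within each bin, and relaxes this request to one on conditional means. They ask how close the convex solution is to the solution of the original problem. Their answer assumes that a data-dependent gap is small, and they suggest that other approximations of the constraint may do better.

To see what is at stake, suppose that predicted marks are used to award scholarships. Two groups of equally good students can receive the same average prediction and yet have very different chances of passing the cutoff. One may hope to repair this with a better convex penalty, or by post-processing the fitted score. The hope is reasonable. When the group is known at test time, post-processing a single least squares score is optimal both for equalized odds in binary classification~\cite{hardt} and for demographic parity in regression~\cite{chzhen,legouic}.

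We show that, for regression, the latter case is the only choice of $K$ and $Q$ in which one convexly trained score suffices for equalized odds on the bins. We also measure what is lost in the other cases. Call a method \emph{convex with $d$ outputs} if it fits $d$ real-valued functions by minimizing a convex objective and then post-processes their values in any way. The convex G-FERM estimator has $d=1$. Our lower bounds hold with unlimited data and unrestricted models, and on one distribution that defeats all such methods at once.

{\bf Contributions.}
First, we prove that convexity can cost everything in the problem posed in~\cite{gferm}. For each $\alpha>0$ and $d\le c_\alpha K$ there is a distribution on which an exactly fair predictor has square risk at most $\alpha$, while every fair convex method has risk at least $1/4-\alpha$. A constant predictor always achieves $1/4$ (Theorem~\ref{thm:gf}).
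Second, for equalized odds on the bins we find the exact number of outputs that a consistent convex method needs. It is $K$ if the sensitive attribute is available at test time and $K(Q-1)+1$ otherwise (Theorem~\ref{thm:dim}).
Third, we show that the best guarantee on excess risk plus unfairness is of order $1/d^2$, with absolute constants, for all $d$ up to a constant fraction of that number (Theorem~\ref{thm:rate}). When the bins are removed, this is true for every $d$ (Corollary~\ref{cor:cont}).
The lower bounds are the main novelty. The matching upper bounds adapt known constructions.

{\bf Paper Organization.}
Section~\ref{sec:2} reviews earlier work. Section~\ref{sec:3} defines convex methods and studies what their outputs can reveal about the input. Section~\ref{sec:4} proves the three theorems, and Section~\ref{sec:5} lists what remains open.

\section{Related works}\label{sec:2}
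Convex substitutes for fairness include covariance constraints~\cite{zafar}, matching of conditional means~\cite{donini,gferm}, pairwise and kernel penalties~\cite{berk,perez}, and risk measures of the group losses~\cite{williamson}. Their limits have been studied mostly in classification. Lohaus et al.~\cite{lohaus} show that several popular relaxations can be satisfied by unfair classifiers. Woodworth et al.~\cite{woodworth} show that post-processing can be suboptimal, and fair learning computationally hard, in restricted model classes. Song et al.~\cite{song} study the Fisher consistency and calibration of composite surrogate losses for fair classification. To our knowledge, no earlier result rules out all convex objectives combined with all post-processings.

On the positive side, the optimal fair predictor is known to be a function of a few conditional expectations. Besides~\cite{hardt,chzhen,legouic}, Divol and Gaucher~\cite{divol} show this for demographic parity without the sensitive attribute, and Xian and Zhao~\cite{xian} for general group criteria in multiclass classification. The sufficiency half of Theorem~\ref{thm:dim} is a version of this principle. The upper bound in Theorem~\ref{thm:rate} uses randomized predictions on a grid, an idea used by Agarwal et al.~\cite{agarwal}.

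The closest lower bounds concern learning without constraints. Following the theory of calibrated surrogates~\cite{bjm}, Ramaswamy and Agarwal~\cite{ramaswamy} introduced the convex calibration dimension of a loss; see also~\cite{agarwal2,finocchiaro}, and~\cite{nueve} for partial consistency in low dimension. These works observe that the level sets of a convex minimizer in $\R^d$ contain flats of codimension at most $d$, and we borrow this observation. However, they fix the surrogate first and then exhibit a bad conditional distribution. That order is not available here, because the multipliers of a fairness constraint and the post-processing both adapt to the distribution. We must therefore control how \emph{probability mass} is spread along the flats, uniformly over all convex objectives. We do so through a ratio of Hessian determinants. A similar ratio appears, for a different purpose, in the privacy analysis of objective perturbation~\cite{chaudhuri}.

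\section{Learning with Convex Fairness Constraints}\label{sec:3}
We fix the notation in Section~\ref{sec:3.1} and define convex methods in Section~\ref{sec:3.2}. Sections~\ref{sec:3.3} and~\ref{sec:3.4} contain the tools for the lower bounds.

\subsection{Setting}\label{sec:3.1}
Let $K\ge1$, $Q\ge2$ and $[n]=\{1,\dots,n\}$. A distribution $\mu$ generates an input $z$ in a standard Borel space $\mathcal Z$, a group $s\in[Q]$ and a label $y\in[0,1]$. A continuous attribute is identified with its bin, except in Corollary~\ref{cor:cont}. We split $[0,1]$ into intervals $Y_1,\dots,Y_K$ of equal length, with centers $y_k=(k-\frac12)/K$. The \emph{cell} $(k,q)$ is the event $\{y\in Y_k,\ s=q\}$, and all cells are assumed to have positive probability. In the \emph{aware} setting $s$ is a function of $z$ and is available to the post-processing. In the \emph{blind} setting it is not available to the post-processing and need not be a function of $z$.

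A predictor is a Markov kernel from $\mathcal Z$ to $[0,1]$, and we write $\hat y$ for its output. Real-valued predictions can be clipped, which amounts to extending the two outer bins to infinity. The risk is $L(\hat y)=\E(\hat y-y)^2$. We use two measures of unfairness.

\begin{definition}
Let $P^{k,q}=\PP\{\hat y\in Y_k\mid y\in Y_k,\ s=q\}$, and let $\mathcal L_{k,q}$ be the law of $\hat y$ given the cell $(k,q)$. Set
\[
\DGF(\hat y)=\sum_{k=1}^K\sum_{p,q=1}^Q|P^{k,p}-P^{k,q}|,\qquad
\DEO(\hat y)=\max_{k,p,q}\ \sup_B|\mathcal L_{k,p}(B)-\mathcal L_{k,q}(B)|.
\]
\end{definition}

The first is the difference of general fairness, in the unnormalized form that~\cite{gferm} constrains and reports. The second vanishes exactly when equalized odds holds on the bins. For $K=1$ this is demographic parity. We write $L^*=\inf\{L(\hat y):\DEO(\hat y)=0\}$.

\subsection{Convex Methods}\label{sec:3.2}
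Let $\zeta$ be uniform on $[0,1]$ and independent of $(z,s,y)$. For $d\ge1$, let $\mathcal H$ be the Hilbert space of square integrable $\R^d$-valued functions of $(z,s,y,\zeta)$. Let $\mathcal H_z$ be the subspace of functions of $z$.

\begin{definition}\label{def:convex}
An \emph{objective} is a convex, lower semicontinuous map $J:\mathcal H\to(-\infty,+\infty]$ such that $J(U)$ depends only on the joint law of $(U,s,y)$. A \emph{score} is the minimizer $f$ of least norm of an objective over $\mathcal H_z$, with $J(f)<\infty$. A \emph{convex predictor with $d$ outputs} draws $\hat y$ from an arbitrary Markov kernel, the \emph{link}. The link is applied to $f(z)$ in the blind setting and to $(f(z),s)$ in the aware setting. The objective and the link may depend on $\mu$.
\end{definition}

Constraints are encoded by the value $+\infty$. For instance, the population version of convex G-FERM has $d=1$ and
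\[
J(U)=\E(U-y)^2\quad\text{if}\quad\sum_{k,p,q}\big|\E[U-y\mid k,p]-\E[U-y\mid k,q]\big|\le\epsilon,
\]
with $J(U)=+\infty$ otherwise. The definition also covers any convex loss combined with the convex substitutes listed in Section~\ref{sec:2}, any tuning of their hyperparameters, and any ensemble of $d$ scalar models trained in this way.

\begin{remark}\label{rem:scope}
As in the theory of calibrated surrogates, we work with the population objective and an unrestricted model class. Since the method may depend on $\mu$, a restricted class, or an objective that inspects $z$ directly, could simply contain the answer. A rule for choosing among minimizers is needed for the same reason, as $J\equiv0$ shows. Least norm is the choice made by a vanishing ridge penalty. If a finite infimum is not attained, the minimizers of $J+\varepsilon\|\cdot\|^2$ are scores and form a minimizing sequence, and our bounds hold along it.
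\end{remark}

\begin{definition}
For given $K$, $Q$ and setting, the \emph{price of convexity} is
\[
\Gamma_d=\sup_{\mathcal Z,\mu}\ \inf_{\hat y}\ \big\{(L(\hat y)-L^*)_++\DEO(\hat y)\big\},
\]
where the infimum is over convex predictors with $d$ outputs.
\end{definition}

\subsection{Structure of Convex Scores}\label{sec:3.3}
Let $W\subset\R^n$ be open, and let $p=(p_1,\dots,p_M):\R^n\to\R^M$ be an injective affine map with positive entries on $W$. We say that $\mu$ \emph{contains} $(W,p)$ if the following conditions hold.
\begin{itemize}
\item There is a finite-valued function $\omega$ of $(s,y)$ such that $z$ and $(s,y)$ are independent given $\omega$. When $(s,y)$ takes finitely many values we use $\omega=(s,y)$.
\item $W$ is a subset of $\mathcal Z$ of positive probability. In the aware setting, $s$ is constant on $W$.
\item For $\xi\in W$, the law of $\omega$ given $z=\xi$ is carried by $M$ fixed values, labelled $1,\dots,M$, and is proportional to $p(\xi)$.
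\end{itemize}

\begin{definition}
Let $d\le n$, and let $\ell_0,\dots,\ell_M$ be $C^2$ convex functions on $\R^d$, with $\ell_0$ strongly convex. For $\xi\in W$, let $u(\xi)$ be the minimizer of $\ell_0+\sum_{\omega=1}^M p_\omega(\xi)\ell_\omega$. For $t\in\R^d$ put
\[
A(t)=\sum_{\omega=1}^M\nabla\ell_\omega(t)\nabla p_\omega^\top\in\R^{d\times n},\qquad
H(\xi,t)=\nabla^2\ell_0(t)+\sum_{\omega=1}^Mp_\omega(\xi)\nabla^2\ell_\omega(t).
\]
We call $u$ \emph{regular} if $A(u(\xi))$ has rank $d$ for Lebesgue almost every $\xi\in W$.
\end{definition}

The first lemma reduces arbitrary scores to regular maps.

\begin{lemma}\label{lem:reduce}
Let $\mu$ contain $(W,p)$, with $d\le n$. Let $\rho$ be a probability measure on $W$ that is absolutely continuous with respect to the law of $z$, and let $c_1,\dots,c_m$ be bounded Borel functions on $W$. Suppose that
\begin{equation}\label{eq:transfer}
\int_W\sum_{j=1}^m\psi_j(u(\xi))\,c_j(\xi)\,d\rho(\xi)\ge\kappa
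\end{equation}
for every regular $u$ and every Borel map $\psi$ from $\R^d$ to the probability simplex. Then \eqref{eq:transfer} also holds with any score $f$ in place of $u$.
\end{lemma}

\begin{proof}
It suffices to show that $f$ is a limit in $\rho$-measure of regular maps. Indeed, \eqref{eq:transfer} then passes to $f$ when $\psi$ is continuous, and continuous simplex-valued maps are dense among Borel ones in $L^1(\rho\circ f^{-1})$.

We use three standard facts about a proper, lower semicontinuous, convex function $F$ on a Hilbert space; see~\cite{bauschke} for the first two.
\begin{itemize}
\item[(a)] If $F$ has a minimizer, the minimizer of $F+\varepsilon\|\cdot\|^2$ converges in norm, as $\varepsilon\downarrow0$, to the minimizer of $F$ of least norm.
\item[(b)] The Moreau envelopes $F_k(x)=\inf_{x'}\{F(x')+k\|x-x'\|^2\}$ are finite, convex and differentiable, and they increase to $F$.
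\item[(c)] If proper, lower semicontinuous, convex functions $F_k$ increase to $F$, then the minimizers $x_k$ of $G_k=F_k+\varepsilon\|\cdot\|^2$ converge to the minimizer of $G=F+\varepsilon\|\cdot\|^2$.
\end{itemize}
For (c), note that $\varepsilon\|x_l-x_k\|^2\le\min G_l-\min G_k$ when $k\le l$. So $x_k$ has a limit $x$, and $G_k(x)\le\min G$ for every $k$.

\emph{Step 1: a differentiable objective.} Restrict $J$ to the functions of $(z,\omega,\zeta)$. For such a function $U$, the law of $(U,\omega)$ determines that of $(U,s,y)$. Hence $J(U\circ\tau)=J(U)$ for every measure-preserving bijection $\tau$ of the space of triples $(z,\omega,\zeta)$ that preserves $\omega$. The Moreau envelopes $J_k$ of the restricted objective inherit this invariance. By (a)--(c), $f$ is an $L^2$ limit of minimizers over $\mathcal H_z$ of functions $J_k+\varepsilon\|\cdot\|^2$. We may thus assume that $f$ is such a minimizer. With $V=\nabla J_k(f)$, optimality gives
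\begin{equation}\label{eq:foc}
\E[V\mid z]+2\varepsilon f(z)=0.
\end{equation}

\emph{Step 2: pointwise losses.} We use the swapping argument of optimal transport~\cite{gangbo}. Convexity and invariance give $\E\langle V,f\circ\tau-f\rangle\le0$ for every $\tau$ as above. Fix a value of $\omega$. Take points $(t_i,v_i)$, $i\in\mathbb Z/r\mathbb Z$, in the support of the law of $(f,V)$ given this value. The space is standard and atomless, so there are disjoint sets $E_i$ of equal positive measure on which $\omega$ takes this value and $(f,V)$ is as close as we wish to $(t_i,v_i)$. There is also a $\tau$ that maps each $E_i$ onto $E_{i+1}$, up to null sets, and fixes all other points. It follows that $\sum_i\langle v_i,t_{i+1}-t_i\rangle\le0$, that is, the support is cyclically monotone.

By Rockafellar's theorem~\cite[Theorem 24.8]{rockafellar}, the support lies in the graph of $\partial\ell_\omega$ for some proper, lower semicontinuous, convex $\ell_\omega$. Subdifferentials are closed and convex, so $\E[V\mid z,\omega]\in\partial\ell_\omega(f(z))$ almost surely. By \eqref{eq:foc}, for $\rho$-almost every $\xi$,
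\[
f(\xi)=\arg\min_t\sum_{\omega=1}^Mp_\omega(\xi)\big(\ell_\omega(t)+\varepsilon|t|^2\big).
\]

\emph{Step 3: smoothness and rank.} Replace each $\ell_\omega$ by a Moreau envelope, mollify it, and absorb the term $\varepsilon|t|^2$ into it. Add $\ell_0(t)=\varepsilon'|t|^2$. Finally, add a linear function $\langle b_\omega,t\rangle$ to each of $\ell_0,\dots,\ell_M$. As each change vanishes, the minimizer converges at every $\xi$. This follows from (c) for the envelopes, and from locally uniform convergence and strong convexity for the other changes.

Fix $\xi$. Since $p$ is injective, the linear map
\[
b\mapsto\Big(b_0+\sum_{\omega=1}^M p_\omega(\xi)b_\omega,\ \sum_{\omega=1}^M b_\omega\nabla p_\omega^\top\Big)
\]
is onto $\R^d\times\R^{d\times n}$. The minimizer $u(\xi)$ depends only on the first component, and $A(u(\xi))$ equals the second component plus a function of the first. So $A(u(\xi))$ has rank $d$ for almost every $b$. By Fubini's theorem, almost every $b$ gives a regular map, and we let $b\to0$ along such values.
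\end{proof}

The second lemma controls how volume changes when points slide along the level sets of a regular map.

\begin{lemma}\label{lem:slide}
Let $u$ be regular, and let $h:\R^d\to\R^n$ be a Borel map with $A(t)h(t)=0$ for all $t$. Put $T\xi=\xi+h(u(\xi))$ and $W_T=\{\xi\in W:T\xi\in W\}$. Then $u\circ T=u$ on $W_T$, and for every Borel $g\ge0$,
\[
\int_{W_T}g(T\xi)\,\frac{\det H(T\xi,u(\xi))}{\det H(\xi,u(\xi))}\,d\xi\le\int_Wg(\xi)\,d\xi.
\]
\end{lemma}

\begin{proof}
We have $u^{-1}(t)=W\cap F_t$, where $F_t=\{\xi:\nabla\ell_0(t)+\sum_\omega p_\omega(\xi)\nabla\ell_\omega(t)=0\}$. If nonempty, $F_t$ is an affine space parallel to $\ker A(t)$. This proves the first claim.

By the implicit function theorem, $u$ is $C^1$ and $Du=-H^{-1}A$. Hence $\sqrt{\det(Du\,Du^\top)}=a(u)/\det H$, where $a(t)=\sqrt{\det(A(t)A(t)^\top)}$. This quantity is positive almost everywhere. The coarea formula~\cite{evans} therefore gives, for every Borel $g\ge0$,
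\[
\int_Wg\,d\xi=\int_{\{a>0\}}\frac1{a(t)}\int_{W\cap F_t}g(\xi)\det H(\xi,t)\,d\mathrm{vol}_{n-d}(\xi)\,dt.
\]
Apply the same formula to the left side of the claimed inequality. The inner integral becomes
\[
\int_{W_T\cap F_t}g(\xi+h(t))\det H(\xi+h(t),t)\,d\mathrm{vol}_{n-d}(\xi).
\]
Translation by $h(t)$ preserves volume on $F_t$ and maps $W_T\cap F_t$ into $W\cap F_t$. So this is at most the previous inner integral.
\end{proof}

\subsection{Convex Scores Cannot Locate a Large Weight}\label{sec:3.4}
Fix $\sigma\in(0,1]$ and $a\ge1$. Let $N\in\R^m$ have independent coordinates with density proportional to $(x-1)^4(1+\sigma-x)^4$ on $(1,1+\sigma)$. Let $I$ be uniform on $[m]$ and independent of $N$, and let $\nu$ be the law of
\[
w=N+a\,\mathbf e_I,
\]
where $\mathbf e_i$ is the $i$-th unit vector. The index $I$ is a function of $w$, since $w_I$ is the only coordinate above $2$. We show that it cannot be recovered from a score.

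\begin{proposition}\label{prop:needle}
Let $\mu$ contain $(W,p)$ with $W=(0,\infty)^m$. Suppose that the entries of $p(w)$ are positive multiples of $w_1,\dots,w_m$ and possibly some positive constants, and that $\nu$ is absolutely continuous with respect to the law of $z$. Let $\hat I$ be a Borel function of the output of a convex predictor with $d$ outputs. If the predictor is run on $w\sim\nu$, then
\[
\PP_\nu\{\hat I=I\}\le C_{a,\sigma}\,(d/m)^{1/8},
\]
where $C_{a,\sigma}$ depends only on $a$ and $\sigma$.
\end{proposition}

\begin{proof}
We may assume that $d\le m$ and $\hat I\in[m]$. By Lemma~\ref{lem:reduce} with $c_i=-\one\{I=i\}$, it suffices to bound $\E\psi_I(u(N+a\mathbf e_I))$ for regular $u$ and simplex-valued $\psi$. After absorbing constants into the losses, $u(w)$ minimizes $\ell_0+\sum_kw_k\ell_k$.

Let $\Pi(t)$ be the orthogonal projection onto the row space of $A(t)$, and let $\Pi^\perp=\mathrm{Id}-\Pi$. We slide $N$ by $\lambda\Pi^\perp\mathbf e_i$. This leaves the score unchanged, and we will show that for most $i$ it has nearly the same effect in law as adding $\lambda\mathbf e_i$. All matrices below are evaluated at $\xi=N$ and $t=u(N)$. Set
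\[
M_k=H^{-1/2}\,\nabla^2\ell_k\,H^{-1/2},\qquad Z_i=\sum_k\Pi^\perp_{ki}M_k.
\]
For each $i$, form a list of real numbers $(x_l)$. It consists of the eigenvalues of $Z_i$ and, for every $k$, four copies each of $-\Pi_{ki}/(N_k-1)$ and $\Pi_{ki}/(1+\sigma-N_k)$. Let $\chi$ be the density of $N$. Whenever all the factors $1+\lambda x_l$ are positive,
\begin{equation}\label{eq:R}
R_i(\lambda):=\frac{\chi(N-\lambda\Pi\mathbf e_i)}{\chi(N)}\cdot
\frac{\det H(N+\lambda\Pi^\perp\mathbf e_i,u(N))}{\det H(N,u(N))}=\prod_l(1+\lambda x_l).
\end{equation}
Write $S_i=\sum_lx_l$ and $V_i=\sum_lx_l^2$.

\emph{The quadratic term is small.} The $M_k$ are positive semidefinite, and $\sum_kM_k\preceq\mathrm{Id}$ because $N_k\ge1$. Therefore
\[
\sum_i\|Z_i\|_F^2\le\sum_k\|M_k\|_F^2\le\sum_k\operatorname{tr}M_k\le d.
\]
Let $\delta_k$ be the distance from $N_k$ to $\{1,1+\sigma\}$, so that $\E\delta_k^{-4}<\infty$. We have $\sum_i\Pi_{ki}^2=\Pi_{kk}$ and $\sum_k\Pi_{kk}^2\le d$. By the Cauchy--Schwarz inequality,
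\[
\sum_iV_i\le d+8\sum_k\Pi_{kk}\delta_k^{-2}\le d+8\Big(d\sum_k\delta_k^{-4}\Big)^{1/2}.
\]
Thus $\E V_I\le b^2$, where $b=C_\sigma(d/m)^{1/4}$. We may assume $b\le1/(4a^2)$, since otherwise the claim holds with a large enough constant. The events $G_i=\{V_i\le b\}$ satisfy $\PP(G_I)\ge1-b$.

On $G_i$, and for $\lambda\in[-\frac12,a]$, we have $|\lambda x_l|\le\frac12$ for all $l$. Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, Eq.~\eqref{eq:R} gives
\begin{equation}\label{eq:Rlow}
R_i(\lambda)\ge\exp(\lambda S_i-\lambda^2b).
\end{equation}
Moreover $N-\lambda\Pi\mathbf e_i\in(1,1+\sigma)^m$, so $N+\lambda\Pi^\perp\mathbf e_i\in W$. Apply Lemma~\ref{lem:slide} with $h=\lambda\Pi^\perp\mathbf e_i$ and $g(\xi)=\chi(\xi-\lambda\mathbf e_i)\varphi(u(\xi))$. For every Borel $\varphi\ge0$ we obtain
\begin{equation}\label{eq:change}
\E\big[\one_{G_i}R_i(\lambda)\varphi(u(N))\big]\le\E\varphi(u(N+\lambda\mathbf e_i)).
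\end{equation}

\emph{The linear term is small.} Take $\varphi=1$ and $\lambda=\pm\frac12$ in \eqref{eq:change}, and average over the sign and over $i$. By \eqref{eq:Rlow}, $\E[\one_{G_I}\cosh(S_I/2)]\le e^{b/4}\le1+b/2$. As $\cosh x\ge1+x^2/2$, it follows that $\E[\one_{G_I}S_I^2]\le12b$.

\emph{Conclusion.} Take $\varphi=1-\psi_i$ and $\lambda=a$ in \eqref{eq:change}, and use $R_i(a)\ge1-a|S_i|-a^2b$ on $G_i$. Averaging over $i$ gives
\[
1-\E\psi_I(u(N+a\mathbf e_I))\ge1-\E\psi_I(u(N))-b-a\sqrt{12b}-a^2b.
\]
Since $I$ is independent of $N$, we have $\E\psi_I(u(N))=1/m$, and the claim follows.
\end{proof}

We will use the proposition through the tilted laws $d\nu_k=(w_k/\bar w)\,d\nu$, where $\bar w=\E w_k=1+\sigma/2+a/m$. The law of $I$ under $\nu_k$ is
\begin{equation}\label{eq:tilt}
\bar\nu_k(i)=\frac{1+\sigma/2+a\one\{i=k\}}{m\bar w}.
\end{equation}
Since $w_k\le1+\sigma+a\one\{I=k\}$ and $\bar w\ge1$, we also have
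\begin{equation}\label{eq:hits}
\sum_{k=1}^m\PP_{\nu_k}\{\hat I=k\}\le(1+\sigma)\,\PP_\nu\{\hat I\in[m]\}+aC_{a,\sigma}(d/m)^{1/8}.
\end{equation}

\section{The Price of Convexity}\label{sec:4}
\subsection{General Fairness}
We begin with the problem posed in~\cite{gferm}, which is to minimize the risk subject to a bound on $\DGF$.

\begin{theorem}\label{thm:gf}
For every $\alpha\in(0,\frac14)$ there is $c_\alpha>0$ with the following property. Let $Q=2$ and $d\le c_\alpha K$. In both the aware and the blind setting there is a distribution such that
\begin{itemize}
\item[(i)] some predictor has $\DGF=0$ and risk at most $\alpha$;
\item[(ii)] every convex predictor with $d$ outputs has $L(\hat y)\ge\frac14-\alpha-\frac14\DGF(\hat y)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\gamma=\alpha/4$. Let $\mathcal M_-$ and $\mathcal M_+$ consist of the first and the last $\lfloor\gamma K\rfloor$ bins. Put $\mathcal M=\mathcal M_-\cup\mathcal M_+$ and $m=|\mathcal M|$. We use Section~\ref{sec:3.4} with $a=2$, $\sigma=\gamma$ and coordinates indexed by $\mathcal M$. Choose $c_\alpha$ so small that $1\le d\le c_\alpha K$ implies $K\ge4/\gamma$ and $2C_{2,\gamma}(d/m)^{1/8}\le\gamma$. Then $m\ge8$.

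Let $s$ and $y$ be independent, with $\PP\{s=2\}=\gamma$. With probability $1-\gamma$ the label is uniform on $\{y_1,y_K\}$, and otherwise it is uniform on all $K$ centers. Then $\E y(1-y)\le\gamma$, so $\frac14-\gamma\le\operatorname{Var}y\le\frac14$. In group 1 the input is a bit $z$ with $\PP\{z=1\mid y\}=y$. In group 2, given $y=y_k$, the input has law $\nu_k$ if $k\in\mathcal M$ and law $\nu$ otherwise. The input determines the group, so it suffices to treat the aware setting. The hypotheses of Proposition~\ref{prop:needle} hold.

(i) Let $S=\sum_{k\in\mathcal M_+}1/y_k$, so that $1/m\le1/S\le2/m$. On input $1$, predict $y_k$ with probability $1/(Sy_k)$, for $k\in\mathcal M_+$. On input $0$, predict $y_k$ with probability $1/(S(1-y_k))$, for $k\in\mathcal M_-$. Then $P^{k,1}=1/S$ for all $k\in\mathcal M$.

In group 2, predicting $y_I$ gives the same value of $P^{k,2}$ for all $k\in\mathcal M$, and this value is at least $2/m$ by \eqref{eq:tilt}. Predicting a uniformly random center in $\mathcal M$ gives $1/m$. A mixture of the two rules gives $1/S$. Outside $\mathcal M$ both groups have $P^{k,q}=0$, so $\DGF=0$. The risk in group 1 is at most $\E|\hat y-z|+\E|z-y|\le3\gamma$. The total risk is therefore at most $4\gamma$.

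(ii) Let $\hat I$ be the bin of $\hat y$. By \eqref{eq:hits},
\[
\sum_kP^{k,2}\le(1+\gamma)\PP_\nu\{\hat I\in\mathcal M\}+\gamma+\PP_\nu\{\hat I\notin\mathcal M\}\le1+2\gamma.
\]
Let $g=\E[\hat y\mid z=1]-\E[\hat y\mid z=0]$. Since $|y_{\hat I}-\hat y|\le1/(2K)$,
\[
\sum_kP^{k,1}=\E[y_{\hat I}\mid z=1]+\E[1-y_{\hat I}\mid z=0]\ge1+g-\gamma.
\]
Hence $g\le\frac12\DGF(\hat y)+3\gamma$. Within group 1 we have $\operatorname{Cov}(\hat y,y)=g\operatorname{Var}y$, so the risk there is at least
\[
(1-2g)\operatorname{Var}y\ge\tfrac14-\tfrac52\gamma-\tfrac14\DGF(\hat y).
\]
Group 1 has probability $1-\gamma$, so the total risk is smaller than the risk in this group by at most $\gamma$.
\end{proof}

The constant prediction $1/2$ is fair and has risk at most $1/4$ on every distribution. Theorem~\ref{thm:gf} therefore exhibits, up to $\alpha$, the largest possible gap between the original problem and its convex relaxations. Its extreme constants rely on a small group and on rare bins. In the next two theorems all cells have the same probability.

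\subsection{The Exact Number of Outputs}
Define
\[
D=K\quad\text{in the aware setting},\qquad D=K(Q-1)+1\quad\text{in the blind setting}.
\]

\begin{theorem}\label{thm:dim}
For all $K\ge1$, $Q\ge2$ and $d\ge1$, we have $\Gamma_d=0$ if and only if $d\ge D$.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} We may take $d=D$. Let $J(U)=\E|U-\Phi(s,y)|^2$, whose score is $f=\E[\Phi\mid z]$. The first coordinate of $\Phi$ is $y$. In the aware setting the other coordinates are $\one\{y\in Y_k\}$ for $k\ge2$. In the blind setting they are $\one_{k,q}/\E\one_{k,q}-\one_{k,1}/\E\one_{k,1}$ for $k\in[K]$ and $q\ge2$, where $\one_{k,q}$ is the indicator of a cell.

Let $\tilde f$ be the argument of the link. The risk of any predictor, and its signed measures $\mathcal L_{k,q}-\mathcal L_{k,1}$, depend only on the joint law of $(\hat y,\tilde f)$. Given a fair predictor, use its conditional law given $\tilde f$ as the link. This gives a fair convex predictor with the same risk.

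\emph{Necessity.} Let $1\le d<D$. We build a distribution on which the Lagrangian of the fair problem has a tie among $D+1$ predictions at one point. Near this point a score must confuse inputs that call for different predictions.

\emph{Step 1: labels given the input.} Let $\mathcal C$ be the set of all cells in the blind setting, and the set of cells of group 1 in the aware setting. We call their union the main population. Its reference cells are the cells $(k,1)$, $k\in[K]$, in the blind setting, and the single cell $(1,1)$ in the aware setting. In both cases $D-1$ cells of $\mathcal C$ remain.

An input is a point $\xi=(e,v)\in\R\times\R^{D-1}$. Assign one coordinate of $v$ to each remaining cell $c$ and call it $\tilde v_c$. Put $\tilde v_c=0$ on the reference cells. Let $y_c$ be the center of the bin of $c$. Let $\bar v$ and $\vartheta(v)$ be the averages over $\mathcal C$ of $\tilde v_c$ and of $(\tilde v_c-\bar v)y_c$. Given $\xi$, draw a cell $c\in\mathcal C$ and a sign $b=\pm1$ with probability
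\begin{equation}\label{eq:post}
p_{c,b}(\xi)=\frac1{2|\mathcal C|}\Big[1+\tilde v_c-\bar v+4Kb\,(e-\vartheta(v))\Big],
\end{equation}
and set $y=y_c+b/(4K)$. Then $\E[y\mid\xi]=\frac12+e$, and $p$ is affine and injective. Fix $h\in(0,1/D]$ so small that the bracket lies in $[\frac12,\frac32]$ whenever $|\xi|\le3h$.

\emph{Step 2: a regret bound.} For $0\le j\le D$ let $\tau_j=h(2j/D-1)$. Let $\lambda_0=\lambda_D=0$, and let $\lambda_1,\dots,\lambda_{D-1}$ be the unit vectors of $\R^{D-1}$. Define
\[
c_j(\xi)=\tau_j^2-2\tau_je+\langle\lambda_j,v\rangle,\qquad r_j=c_j-\min_ic_i.
\]
The gradients of $c_0,\dots,c_D$ are affinely independent. All the $c_j$ equal $h^2$ at the point $\xi^*=(0,v^*)$, where $v_j^*=h^2-\tau_j^2>0$. Let $W$ be an open ball around $\xi^*$, of radius $3\delta\le h$, on which $v_1\ge v_1^*/2$. Let $\rho$ be uniform on $W$. We claim that there is $\kappa>0$ such that
\begin{equation}\label{eq:regret}
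\int_W\sum_j\psi_j(u(\xi))\,r_j(\xi)\,d\rho(\xi)\ge\kappa
\end{equation}
for all regular $u$ and all simplex-valued $\psi$.

For every unit vector $n$ and every $j$,
\[
r_j(\xi^*+\delta n)+r_j(\xi^*-\delta n)=\delta\big(\max_i\langle\nabla c_i,n\rangle-\min_i\langle\nabla c_i,n\rangle\big)>0.
\]
By compactness there are $\kappa_0>0$ and a ball $W_0$ around $\xi^*$, of radius at most $\delta$, such that $r_j(\xi+\delta n)+r_j(\xi-\delta n)\ge\kappa_0$ for all $\xi\in W_0$, $n$ and $j$. Since $d<D$, we can choose a Borel unit vector $n(t)\in\ker A(t)$. Apply Lemma~\ref{lem:slide} to the two shifts $\pm\delta n(t)$, with $g$ equal to the integrand of \eqref{eq:regret}. Each weight \eqref{eq:post} varies on $W$ by a factor of at most $3$, so the ratio of determinants is at least $3^{-d}$. Adding the two inequalities gives $2\int_Wg\,d\xi\ge3^{-d}\kappa_0\mathrm{vol}(W_0)$. This proves the claim.

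\emph{Step 3: the law of the input.} On $W$, let $\iota(\xi)$ be the least index that minimizes $c_j(\xi)$. For a small $\beta>0$, give $\xi$ the law $\beta\rho+\sum_j\pi_j\delta_{\xi_j}$, with point masses defined by
\[
\pi_j+\beta\rho\{\iota=j\}=\frac1{D+1},\qquad
\pi_j\xi_j+\beta\int_{\{\iota=j\}}\xi\,d\rho=\frac{(\tau_j,0)}{D+1}.
\]
Then $\xi_j=(\tau_j,0)+O(\beta)$. For small $\beta$ we have $\pi_j>0$, and the $\xi_j$ are distinct, lie outside $W$ and have norm at most $3h$. Put $\iota(\xi_j)=j$. Now $\iota$ is uniform and $\E[\xi\mid\iota=j]=(\tau_j,0)$.

In the aware setting, every group has probability $1/Q$ and the input also records $s$. The groups $q\ge2$ are generated by \eqref{eq:post} in the same way, but with $\xi$ uniform on the points $(\tau_j,0)$, where we put $\iota=j$. In these groups the input is independent of the bin.

From now on, expectations refer to the main population. The law of $\xi$ given a cell $c$ has density $1+\tilde v_c-\bar v$ with respect to its marginal law. Hence $\iota$ is uniform in every cell, and $\hat y^\circ=\frac12+\tau_\iota$ is exactly fair. Moreover, for any predictor, any bounded $\varphi$ and any coordinate $l$,
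\begin{equation}\label{eq:orth}
|\E[\varphi(\hat y)v_l]|\le4\|\varphi\|_\infty\DEO(\hat y).
\end{equation}
Indeed, $\E[\varphi(\hat y)v_l]$ is the difference between the means of $\varphi(\hat y)$ in a cell and in its reference cell. In the blind setting these two cells share a bin. In the aware setting we compare each of them with the corresponding cell of group 2, where the law of $\hat y$ is the same in all bins.

\emph{Step 4: the Lagrangian.} For $|x|\le\frac12$, let $j(x)$ be the index of the level $\tau_j$ nearest to $x$, and put
\[
\lambda(x)=\lambda_{j(x)}+\frac4{v_1^*}\,|x-\tau_{j(x)}|\,\lambda_1,\qquad
c(x,\xi)=x^2-2xe+\langle\lambda(x),v\rangle.
\]
For $\xi\in W$ the map $x\mapsto x^2-2xe$ is $2$-Lipschitz and $v_1\ge v_1^*/2$. Thus $c(x,\xi)\ge c_{j(x)}(\xi)$ on $W$. Next, $|\lambda(x)-\lambda_j|$ is at most a constant times $|x-\tau_j|$. So at the point masses
\[
c(x,\xi_j)-c_j(\xi_j)\ge(x-\tau_j)^2-C\beta|x-\tau_j|\ge-C^2\beta^2/4.
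\]
Neither $C$ nor $\kappa$ depends on $\beta$, and we fix $\beta\le2\kappa/C^2$.

Let $\hat y=\frac12+x$ be a convex predictor with $d$ outputs. By Lemma~\ref{lem:reduce}, the bound \eqref{eq:regret} applies to its score, with $\psi_j$ the probability that the link gives $j(x)=j$. Therefore
\[
\E c(x,\xi)-\E c_\iota(\xi)\ge\beta\kappa-C^2\beta^2/4\ge\beta\kappa/2.
\]
We have $\E\langle\lambda_\iota,v\rangle=0$, and \eqref{eq:orth} gives $|\E\langle\lambda(x),v\rangle|\le C'\DEO(\hat y)$ for a constant $C'$. On the main population, the risk of $\hat y$ thus exceeds that of $\hat y^\circ$ by at least $\beta\kappa/2-C'\DEO(\hat y)$. Outside the main population, $\hat y^\circ$ is the Bayes predictor. So either $\DEO(\hat y)\ge\beta\kappa/(4C')$ or $L(\hat y)-L^*\ge\beta\kappa/(4Q)$.
\end{proof}

In particular, a single score suffices if and only if $K=1$ and the setting is aware. This is the Wasserstein barycenter case of~\cite{chzhen,legouic}. The two scores used in~\cite{divol} for blind demographic parity with two groups cannot be replaced by one. For the grid $K=10$, $Q=5$ used in the experiments of~\cite{gferm}, equalized odds requires $10$ outputs in the aware setting and $41$ in the blind one.

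\subsection{The Rate below the Threshold}
The gap obtained above depends on $K$ and $Q$. We now determine the order of $\Gamma_d$ when $d$ is at most a constant fraction of $D$.

\begin{theorem}\label{thm:rate}
There is an absolute constant $c>0$ such that, in both settings and whenever $d\le cD$,
\[
\frac c{d^2}\le\Gamma_d\le\frac1{4(d+1)^2}.
\]
The upper bound holds for every $d$, and is achieved with $\DEO=0$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $\theta_j=(j+\frac12)/(d+1)$ for $0\le j\le d$, and write $U_0=1-\sum_{j\ge1}U_j$. Call $U$ feasible if $U_0,\dots,U_d\ge0$ and $\E[U\mid k,q]$ does not depend on $q$. Put $J(U)=\E\sum_jU_j(\theta_j-y)^2$ for feasible $U$, and $J(U)=+\infty$ otherwise. The feasible part of $\mathcal H_z$ is nonempty, closed, bounded and convex, so a score $f$ exists. The link that predicts $\theta_j$ with probability $f_j(z)$ is exactly fair and has risk $J(f)$.

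Let $\hat y$ be any fair predictor, and let $\theta$ be the level nearest to $g=\E[y\mid\hat y]$. Since $\theta$ is a function of $\hat y$, it is fair, so its conditional probabilities given $z$ are feasible. Hence
\[
J(f)\le\E(y-\theta)^2=\E(y-g)^2+\E(g-\theta)^2\le L(\hat y)+\frac1{4(d+1)^2}.
\]

\emph{Lower bound.} We use Section~\ref{sec:3.4} with $a=16$, $\sigma=1$ and $m=C_0d$. Here $C_0\ge32$ is an integer with $16\,C_{16,1}C_0^{-1/8}\le1$. Then $\bar w\le2$, and the right side of \eqref{eq:hits} is at most $3$. By \eqref{eq:tilt}, $\bar\nu_j(j)\ge8/m$ and $\bar\nu_j(i)\le17/m$ for all $i,j$. Choose $c$ so small that $d\le cD$ implies $D\ge2m$.

All cells will have the same probability. An input is either an \emph{atom} $i\in[m]$ or a vector $w\in(0,\infty)^m$, and in the aware setting it also records $s$. Its \emph{level} is $i$ in the first case and $I(w)$ in the second. Group 1 will be uniform on the atoms. Put $\tau_i=(2i-m-1)/(2m)$. Given a set $\mathcal B$ of bins, let $\bar y$ be the mean of their centers, and for $k\in\mathcal B$ define a law on the atoms by
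\[
\pi_k(i)=\frac{1+(y_k-\bar y)\tau_i}m\ \ge\ \frac1{2m}.
\]
We distinguish three cases. In each one we define numbers $\theta_i\in[0,1]$ with $\theta_{i+1}-\theta_i\ge1/(128m)$.

\emph{Aware setting.} The label is the center of its bin, and $\mathcal B=\{m+1,\dots,K\}$. For $k\in\mathcal B$, the input has law $\pi_k$ in every group. For $k\le m$, it has law $\nu_k$ in group 2 and law $\bar\nu_k$ in the other groups. Call $(j,2)$ the $j$-th marked cell, for $j\in[m]$, and put $\beta=1$. Let
\[
\theta_i=\E[y\mid\text{atom }i,\ s=1]=\text{const}+\frac{\tau_i}K\sum_{k\in\mathcal B}(y_k-\bar y)^2+\frac{a\,y_i}{K\bar w}.
\]
Since $|\mathcal B|\ge K/2$, the coefficient of $\tau_i$ is at least $1/128$. The last term is increasing in $i$, so the spacing is as required.

\emph{Blind setting, $K\ge2$.} The label is the center of its bin, $\mathcal B=[K]$ and $\beta=1/34$. Mark $m$ distinct cells $(k_j,q_j)$ with $q_j\ge2$. In the $j$-th marked cell the input has law $\pi_{k_j}+\beta(\nu_j-\bar\nu_j)$, which is nonnegative by the choice of $\beta$. In every other cell $(k,q)$ it has law $\pi_k$. Let $\theta_i=\E[y\mid\text{atom }i,\ s=1]=\frac12+\tau_i\operatorname{Var}y$, and note that $\operatorname{Var}y\ge1/16$.

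\emph{Blind setting, $K=1$.} The inputs are as in the previous case. The label is $\frac12+\tau_i$ on atom $i$ and $\frac12$ on the vectors. Each atom has total probability $\eta/m$, where $\eta=1-\beta m/Q\ge\frac12$. Let $\theta_i=\frac12+\eta\tau_i$.

In all three cases the law of the level given a cell depends only on the bin. So the predictor $\hat y^\circ$ that outputs $\theta_i$ at level $i$ is exactly fair. We claim that every predictor satisfies
\begin{equation}\label{eq:excess}
L(\hat y)-L(\hat y^\circ)\ge\mathcal E-\DEO(\hat y),\qquad
\mathcal E=\frac1m\sum_i\E[(\hat y-\theta_i)^2\mid\text{atom }i,\ s=1].
\end{equation}
In the first two cases the label is a function of the bin. Hence the risk of each group is within $\DEO(\hat y)$ of the risk of group 1, and $\mathcal E$ is the excess risk in group 1. In the third case,
\[
L(\hat y)=\E(\hat y-\tfrac12)^2-\frac2m\sum_i(\theta_i-\tfrac12)\,\E[\hat y-\tfrac12\mid\text{atom }i]+\E(y-\tfrac12)^2.
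\]
The first term is within $\DEO(\hat y)$ of its value in group 1, and completing the square gives \eqref{eq:excess}.

Now let $\hat y$ be a convex predictor with $d$ outputs. Let $\hat I$ be the index of the $\theta_i$ nearest to $\hat y$, and put $r=\frac1m\sum_i\PP\{\hat I=i\mid\text{atom }i,\ s=1\}$. Given a vector input $w$, the $j$-th marked cell has conditional probability proportional to $w_j$, so Proposition~\ref{prop:needle} applies. Compare the probability of $\{\hat I=j\}$ in the $j$-th marked cell with its probability in the cell of group 1 with the same bin. Summing over $j$ and using \eqref{eq:hits},
\[
m\,\DEO(\hat y)\ge\beta\Big(\sum_{i,j}\bar\nu_j(i)\,\PP\{\hat I=j\mid\text{atom }i,\ s=1\}-\sum_j\PP_{\nu_j}\{\hat I=j\}\Big)\ge\beta(8r-3).
\]
So either $\DEO(\hat y)\ge\beta/m$ or $r\le\frac12$. In the latter case $\mathcal E\ge\frac12(256m)^{-2}$. Together with \eqref{eq:excess}, this shows that in both cases
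\[
(L(\hat y)-L^*)_++\DEO(\hat y)\ge2^{-17}(C_0d)^{-2}.\qedhere
\]
\end{proof}

The constants do not depend on the grid, so the grid can be removed. For equalized odds without bins, let $\DEO$ be the essential supremum of the total variation distance between the laws of $\hat y$ given $(y,s)$ and given $(y,s')$, where $s$ and $s'$ are independent copies given $y$. For demographic parity, omit the conditioning on $y$. Define $L^*$ and $\Gamma_d$ accordingly.

\begin{corollary}\label{cor:cont}
For every $d\ge1$ we have $c/d^2\le\Gamma_d\le1/(4(d+1)^2)$ in each of the following problems:
\begin{itemize}
\item[(i)] equalized odds with a continuous label and two groups, in both settings;
\item[(ii)] demographic parity with a continuous attribute $s\in[0,1]$, in the blind setting.
\end{itemize}
\end{corollary}

\begin{proof}
For the upper bound, repeat the previous argument with the closed linear constraint $\E[U\mid y,s]=\E[U\mid y]$ in (i), and $\E[U\mid s]=\E U$ in (ii).

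For the lower bound in (i), take the distribution above with $Q=2$ and $K=2m$. Redraw the label uniformly within its bin, independently of everything else. This adds the same constant to every risk, and the unbinned $\DEO$ equals the binned one. For (ii), take $K=1$ and $Q=2m$, and replace the group $q$ by an independent uniform point of $((q-1)/Q,q/Q)$. In both cases Lemma~\ref{lem:reduce} applies with $\omega$ equal to the original pair $(s,y)$, and the rest of the proof is unchanged.
\end{proof}

For these two problems, guaranteeing excess risk and unfairness at most $\varepsilon$ takes $\Theta(\varepsilon^{-1/2})$ convexly trained functions. Without the fairness constraint, one function is enough for every $\varepsilon$.

\section{Conclusion and Future Work}\label{sec:5}
We have determined how closely convex programs can approximate fair regression in the worst case. For the general fairness constraint, every convex method with few outputs can be as poor as a constant on a problem that has an almost perfect fair solution. For equalized odds on the bins, we found the exact number of outputs needed for consistency, and the order of the error when there are substantially fewer. In that range, no choice of penalty or post-processing improves by more than a constant factor on learning the probabilities of $d+1$ fixed predictions.

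These are worst-case statements about population objectives, and they do not contradict the good behavior of convex relaxations on particular datasets. It would be useful to identify checkable conditions on the distribution under which few outputs suffice. We have not optimized the constants or the exponent in Proposition~\ref{prop:needle}. The order of $\Gamma_d$ for $cD<d<D$ also remains open.

\end{document}
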